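# Every Interpolation Rule Is an Implicit Bias of a Fully Connected Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully connected linear networks are a standard model for studying which solution gradient flow selects in underdetermined regression. Existing answers require a specially structured initialization, and they select minimizers of Euclidean-type regularizers. The case of a general initialization has remained open. We resolve it for depth 25 and above, in every input dimension, for datasets with at least two linearly independent examples. Take any continuous rule that selects an interpolator and is unaffected by rescaling the training loss. On a compact family of datasets with nonzero label vectors, a single initialization makes gradient flow converge uniformly close to the rule's output. Gradient descent with a small constant step size does the same. For random datasets, we characterize exactly which maps can be approximated in probability. As consequences, the implicit bias need not minimize any regularizer, and a linear network can approximate the Bayes estimator of any integrable prior in noiseless regression.

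## 1 Introduction

An overparameterized model fits its training data in many ways, so its predictions depend on the solution that the optimizer selects. This selection is called the *implicit bias*. Linear networks are a natural place to study it, because depth changes their training dynamics without changing the functions they represent [4, 16].

The established picture ties the bias to the architecture. Diagonal networks can favor sparse solutions [20], whereas fully connected networks favor a small Euclidean norm. In classification, the Euclidean preference holds at every depth [10, 11]. In regression, the initialization leaves a lasting trace, and the known results assume that it is small, balanced or otherwise structured. Pre-trained and meta-learned weights need not be of this kind, which leads to the following question:

> *Which interpolators can gradient flow on a fully connected linear network select, as a function of the data, when the initialization is arbitrary?*

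**Related work.** Yun et al. [21] obtained the minimum-$\ell_2$-norm solution from small structured initializations. Azulay et al. [5] derived exact regularizers for two-layer networks with one hidden neuron or strictly balanced layers, and identified the scope of such characterizations as an open question. Shachaf et al. [17] analyzed fine-tuning from balanced weights. Kunin et al. [12] solved an unbalanced single-neuron model and extended parts of the analysis to wide and deep networks. For arbitrary initialization, Warmuth et al. [19] showed that a two-layer network trained on $k$ fixed inputs produces predictors in a space of dimension at most $2k+1$. They noted that their argument does not reach three layers.

Other results rule out particular descriptions of the bias. Razin and Cohen [15] excluded norms in matrix factorization, and Vardi and Shamir [18] excluded nontrivial regularizers for a ReLU neuron. Neither determines which biases can occur.

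The closest positive results concern nonlinear models. Finn and Levine [9] showed that one gradient step on a deep ReLU network can approximate any one-shot learner. Abbe and Sandon [2] and Abbe et al. [1] emulated general learning algorithms by gradient methods on designed networks. These constructions use nonlinear units to process the data and stop after a prescribed number of steps. We use no nonlinear unit, train every weight at the same rate, and run to convergence. Appendix A discusses further work.

**Summary of contributions.**

- We show that depth-25 linear networks approximate every continuous interpolation rule uniformly on compact sets (Theorem 1). The depth is independent of the dimension, the rule and the accuracy.
- We construct a network whose bias is described by no regularizer, even one that depends on the initialization (Corollary 1).
- For an arbitrary distribution of datasets, we give a necessary and sufficient condition for a map to be approximable by implicit biases (Theorem 2). Bayes estimators satisfy it (Corollary 2).

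**Notation.** Norms are Euclidean or operator norms, $X^\dagger$ is the Moore–Penrose inverse, and $e_1,\dots,e_d$ is the standard basis. A dot denotes a time derivative.

## 2 Preliminaries

**Task setup.** Let $\mathcal D$ be the set of datasets $D=(X,y)$, where $X\in\mathbb R^{k\times d}$ has full row rank, $y\in\mathbb R^k$ and $2\le k\le d$. We topologize it as a disjoint union over $k$. Write

$$\mathcal L_D(\beta)=\tfrac12\|y-X\beta\|^2,\qquad A=X^\top X,\qquad c=X^\top y,\qquad H=X^\dagger X .$$

The negative gradient at the current predictor is $g=c-A\beta$.

A fully connected linear network of depth $L$ has predictor $\beta=(W_L\cdots W_1)^\top\in\mathbb R^d$, with arbitrary hidden widths. Gradient flow is $\dot W_l=-\nabla_{W_l}\mathcal L_D(\beta)$ for all $l$. The initialization is fixed before $D$ is revealed.

**Interpolation rules.** Write $D\sim D'$ if their losses are proportional, that is, if $(A',c')$ is a positive multiple of $(A,c)$. Gradient flow traces the same curve on equivalent datasets. Any implicit bias that fits the data must therefore satisfy the following definition.

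**Definition 1.** An *interpolation rule* is a map $\psi$ from datasets to $\mathbb R^d$ such that $X\psi(D)=y$, and $\psi(D)=\psi(D')$ whenever $D\sim D'$.

**Assumption 1.** The set $\mathcal K\subset\mathcal D$ is compact, and some $\beta_0\in\mathbb R^d$ satisfies $X\beta_0\ne y$ for all $D\in\mathcal K$.

If no label vector in $\mathcal K$ is zero, we may take $\beta_0=0$. The condition reflects the fact that training does not move on a dataset that the initial predictor already fits.

**Block networks.** Our construction passes through a more flexible model.

**Definition 2.** A *block network* is a sequence of trainable matrices $\Theta_1,\dots,\Theta_N$. Each block multiplies its input, which is a fixed linear function of $x$ and the outputs of earlier blocks. The prediction $\langle\beta,x\rangle$ is a fixed linear function of $x$ and all block outputs. Within each block, entry $(i,j)$ has a positive *rate* of the form $\varrho_i\varrho'_j$. Under the flow, each entry moves at its rate times its negative partial derivative.

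In a row or column block, the rates are thus arbitrary positive numbers. The flow exists for all time because the loss is nonnegative. Its residual $r=y-X\beta$ obeys $\dot r=-Kr$, where $K\succeq0$ is the rate-weighted tangent kernel. We say that the flow *settles* if the weights converge to a point where $r=0$ and $K\succ0$.

## 3 Block Networks and Universal Implicit Bias

We first show that a choice of initialization can simulate both the wiring and the rates of a block network. All proofs are in Appendix C.

**Lemma 1.** Suppose a network with $N$ blocks settles on every $D$ in a compact set $\mathcal K$, with limiting predictor $\bar\beta(D)$. Let $\varepsilon>0$ and $L\ge2N+1$. Then there are a fully connected linear network of depth $L$, a nonempty open set of initializations, and $\bar\eta>0$ with the following property. On every $D\in\mathcal K$, gradient flow and gradient descent with any constant step size in $(0,\bar\eta]$ converge to an interpolator within $\varepsilon$ of $\bar\beta(D)$.

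It therefore suffices to design a block network. Ours has twelve blocks: two probe the loss, eight compute the desired solution, and two release that solution into the predictor.

### 3.1 Computation during Early Training

The network sees the data only through the gradients $g(t)$. Define their accumulated path and an associated clock by

$$z_D(t)=\int_0^t g(s)\,ds,\qquad \sigma_D(t)=\tfrac12\|z_D(t)\|^2 .$$

Where the clock is strictly increasing, define $\zeta_D$ by $\zeta_D(\sigma_D(t))=z_D(t)$.

**Lemma 2 (Probe).** Let Assumption 1 hold with $\beta_0=0$. There is a two-block network with zero initial predictor such that $\dot\sigma_D>0$ on $(0,1]$ for all $D\in\mathcal K$. With $\bar\sigma=\min_{\mathcal K}\sigma_D(1)$, it has two further properties.

- **(A)** If $\zeta_D=\zeta_{D'}$ on $(0,\bar\sigma)$, then $D\sim D'$.
- **(B)** Let $\mathcal V\subset C(\mathcal K)$ be spanned by the constants and the coordinates of $D\mapsto\zeta_D(\sigma)$ for $\sigma\in(0,\bar\sigma)$. Let $I\subset(0,\bar\sigma)$ be a nonempty open interval. Every member of $\mathcal V$ is a uniform limit of functions
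$$D\mapsto\int_I\big(\langle P(\sigma),\zeta_D(\sigma)\rangle+P_0(\sigma)\big)\,d\sigma,$$
where $P$ and $P_0$ are continuous with compact support in $I$.

Part (A) says that the path identifies the data. Part (B) says that the same information can be read again during any interval of the clock. A fixed number of blocks can therefore evaluate many features, one after another.

**Lemma 3 (Pilot).** In the setting of Lemma 2, let $\varphi:\mathcal K\to\mathbb R^d$ be continuous and constant on equivalence classes, and let $\omega>0$. There are $t_2\in(0,1]$ and $\Gamma_0<\infty$ such that the following holds for every $t_1\in(0,t_2)$. Some ten-block network has a fixed linear combination $x\mapsto\langle R,x\rangle$ of block outputs for which, on every $D\in\mathcal K$,

$$\|\beta(t)\|\le\omega\ \text{ and }\ \|R(t)\|\le\Gamma_0\ \text{ on }[0,t_2],\qquad \|R(t)-\varphi(D)\|\le\omega\ \text{ on }[t_1,t_2].$$

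**Remark 1 (Computing versus predicting).** The pilot holds the answer at a hidden node while predicting almost zero. Wiring that node directly to the output would send back gradients that disrupt the computation. We instead connect it through a fast neuron that starts exponentially close to a saddle point. This neuron stays negligible until the computation ends, and then fits the data before the pilot can move appreciably.

### 3.2 Universality on Compact Sets

**Theorem 1.** Let Assumption 1 hold, let $\psi$ be a continuous interpolation rule on $\mathcal K$, and let $\varepsilon>0$. For every $L\ge25$, there are a fully connected linear network of depth $L$ and a nonempty open set of initializations from which gradient flow converges on every $D\in\mathcal K$, with

$$X\beta(\infty)=y,\qquad \|\beta(\infty)-\psi(D)\|\le\varepsilon .$$

The same holds for gradient descent with every constant step size below a positive threshold independent of $D$.

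No distribution, orthogonality or incoherence is assumed for the data. Thus, up to arbitrarily small error, the architecture imposes no restriction on a continuous bias beyond Definition 1.

**Remark 2 (Depth two is insufficient).** The rank argument of [19] also applies to gradient flow. At depth two, $W_2^\top$ stays in the space $U$ spanned by $W_2(0)^\top$ and the columns of $W_1(0)X^\top$. Hence $\beta\in W_1(0)^\top U+\operatorname{row}(X)$ for all labels. This space has dimension at most $2k+1$, so Theorem 1 fails at depth two when $d>2k+1$.

### 3.3 Absence of a Regularizer

**Corollary 1.** Let $d\ge4$ and $M>0$. There are an initialized depth-25 network and a dataset with the following property: appending one example that the trained predictor already fits exactly, and retraining from the same initialization, changes the limit by at least $M$. Consequently, there is no function $Q:\mathbb R^d\to\mathbb R$ for which the limit is always the unique minimizer of $Q$ subject to $X\beta=y$.

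The function $Q$ may be nonconvex, discontinuous and dependent on the initialization. The form of characterization obtained in [5] therefore cannot extend to general deep initializations.

## 4 Random Tasks and Bayes Estimation

When the dataset is random, neither continuity nor Assumption 1 is needed.

**Theorem 2.** Let $D$ have any Borel distribution on $\mathcal D$, and let $\psi:\mathcal D\to\mathbb R^d$ be Borel. The following are equivalent.

- **(A)** The map $\psi$ agrees almost surely with a Borel interpolation rule.
- **(B)** For every $\varepsilon>0$, gradient flow on some initialized fully connected linear network converges, with probability at least $1-\varepsilon$, to an interpolator within $\varepsilon$ of $\psi(D)$.
- **(C)** Statement (B) holds with networks of depth 25.

**Corollary 2.** Let $\beta^\star$ be an integrable random vector independent of $X$, and let $y=X\beta^\star$, with $(X,y)\in\mathcal D$ almost surely. Then statement (C) holds for $\psi(D)=\mathbb E[\beta^\star\mid X,y]$. In particular, suppose $\beta^\star$ is $s$-sparse with $1\le s<d$, and $X$ has $s+1$ independent standard Gaussian rows. Then some initialized depth-25 network recovers $\beta^\star$ within $\varepsilon$ with probability at least $1-\varepsilon$.

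The initialization depends on the task distribution but not on the realized task, as in meta-learning. In the sparse case, the sample size does not depend on $d$.

## 5 Conclusion and Future Work

We have determined, up to approximation, the implicit biases of fully connected linear networks of depth at least 25 in regression. They comprise all interpolation rules. Any more specific description at these depths must therefore restrict the initialization or the width.

**Quantitative bounds.** Our results are qualitative. We do not bound the width, the size of the weights or the number of steps, and we do not claim that random initialization or standard pre-training finds these weights.

**Minimal requirements.** The constant 25 is not optimized, and Remark 2 gives only a lower bound of three. Our argument also excludes datasets with a single example, whose gradients all lie on one line.

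## A Additional Literature Review

**Other parametrizations.** Li et al. [13] showed that mirror flows can be realized as gradient flows under parametrizations built for the purpose. Theorem 1 keeps the parametrization standard and also covers rules that come from no potential. Declèves et al. [7] study how pre-trained weights change the bias of diagonal networks.

**Origins of the techniques.** The sensitivity of gradient descent to function-preserving rescaling is well known [14], and Lemma 1 uses it to program the rates. The conservation law in Lemma 5 is a case of [8], and delayed escape from a small initialization appears in [16]. Lemma 2(B) uses the duality method familiar from [6]. Reusing one unit over time in place of many units is an idea from reservoir computing [3].

## B Preliminary Lemmas

### B.1 Stability of the Limit

**Lemma 4.** Let the vector $r(\theta,\pi)$ and the matrix $M(\theta,\pi)$ be polynomial in a state $\theta$ and a parameter $\pi$. Consider the iteration $\theta\leftarrow\theta+\eta Mr$ for $\eta>0$, and the flow $\dot\theta=Mr$ for $\eta=0$. Suppose the flow from $\theta_0$ with parameter $\pi_0$ converges to a point $\theta_*$ where $r=0$ and $K=-(\partial_\theta r)M$ is positive definite. Then, for all triples $(\theta(0),\pi,\eta)$ near $(\theta_0,\pi_0,0)$ with $\eta\ge0$, the trajectory converges to a zero of $r$. Its limit is continuous in the triple.

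*Proof.* Choose a ball of radius $b$ about $\theta_*$, a neighborhood of $\pi_0$, and $c_1,c_2>0$ such that $x^\top Kx\ge2c_1\|x\|^2$ and $\|M\|\le c_2$ there. The flow satisfies $\dot r=-Kr$. One discrete step maps $r$ to $(I-\eta K)r+O(\eta^2\|r\|^2)$, so for small $\eta$ it shrinks $\|r\|$ by a factor $1-c_1\eta$. Hence a trajectory that at some time satisfies

$$\|\theta-\theta_*\|+(c_2/c_1)\|r\|<b$$

stays in the ball and converges at a uniform exponential rate, where step $j$ is placed at time $j\eta$.

The reference flow satisfies this strict inequality at a finite time. The linearly interpolated state at a fixed time is continuous in the triple, including at $\eta=0$ by convergence of Euler's method. Nearby trajectories therefore satisfy the inequality too. Their limit is a uniform limit of continuous functions of the triple. ∎

### B.2 Dynamics of a Single Neuron

**Lemma 5.**

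- **(A)** Let $\dot a=\lambda\langle\gamma(t),u\rangle$ and $\dot u=\lambda a\gamma(t)$, with $\lambda>0$ and $\gamma$ continuous. Then $a^2-\|u\|^2$ is constant. If $a(t_1)\ge\|u(t_1)\|$ and $\langle\gamma(s),\gamma(s')\rangle\ge\gamma_0^2$ for all $s,s'\in[t_1,t_2]$, then
$$a(t_2)\ge\big(a(t_1)-\|u(t_1)\|\big)\cosh\big(\lambda\gamma_0(t_2-t_1)\big).$$
- **(B)** Let $Z$ have full row rank, let $\bar r\ne0$, and put $r=\bar r-aZu$. Run gradient flow on $\frac12\|r\|^2$ from a point with $a=\|u\|=\alpha\in(0,1]$ and $\langle r,Zu\rangle\ge0$. Then the flow settles, and its limit satisfies
$$\|au-Z^\dagger\bar r\|\le\alpha\big(1+\|Z^\dagger\bar r\|^{1/2}\big).$$

*Proof.* (A) Conservation follows by differentiation. The propagator from $t_1$ to $t_2$ therefore preserves the form $a^2-\|u\|^2$, and so does its transpose. Its first row $(U_0,U_1)$ thus satisfies $U_0^2-\|U_1\|^2=1$. Picard iteration gives

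$$U_0=\sum_{j\ge0}\lambda^{2j}\int_{t_1<s_1<\dots<s_{2j}<t_2}\ \prod_{i=1}^j\langle\gamma(s_{2i}),\gamma(s_{2i-1})\rangle\,ds\ \ge\ \cosh\big(\lambda\gamma_0(t_2-t_1)\big).$$

Finally, $a(t_2)=U_0a(t_1)+U_1u(t_1)\ge U_0\big(a(t_1)-\|u(t_1)\|\big)$.

(B) This is the system in (A) with $\lambda=1$ and $\gamma=Z^\top r$. It is linear in $(a,u)$ given $\gamma$, so $a=\|u\|>0$ at all finite times. The kernel satisfies $K\succeq a^2ZZ^\top$. Initially,

$$\|\bar r\|^2=\|r\|^2+2a\langle r,Zu\rangle+a^2\|Zu\|^2\ge\|r\|^2 .$$

Since $K\succ0$ and $\bar r\neq0$, we get $\|r(1)\|<\|\bar r\|$. For $t\ge1$,

$$\|Z\|a^2\ge\|aZu\|\ge\|\bar r\|-\|r(1)\|>0 .$$

Thus $r$ decays exponentially. Then $\gamma$ is integrable, so $(a,u)$ converges with $a>0$, and the flow settles.

The component of $u$ in $\ker Z$ never changes, and $aZu=\bar r$ in the limit. Hence $\|au-Z^\dagger\bar r\|\le a\alpha$. This gives $a^2\le\|Z^\dagger\bar r\|+a\alpha$, so $a\le1+\|Z^\dagger\bar r\|^{1/2}$. ∎

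## C Proofs

### C.1 Proof of Lemma 1

Write the block network as a product $\hat W_{2N+1}\cdots\hat W_1$. Hidden layer $2n-1$ holds a *memory*, consisting of $x$ and the outputs of blocks $1,\dots,n-1$, together with the input of block $n$ on separate coordinates. Take $\hat W_{2n}=\operatorname{diag}(I,\Theta_n)$, so that layer $2n$ holds the next memory. The odd matrices are the fixed linear maps of the block network. If $L>2N+1$, append scalar layers equal to one.

For positive diagonal matrices $S_l$ with $S_0=I$ and $S_L=1$, set

$$W_l=S_l^{-1}\hat W_lS_{l-1}.$$

This leaves the product unchanged. By the chain rule, ordinary gradient flow or descent on $W$ trains entry $(i,j)$ of $\hat W_l$ at rate $(S_l)_{ii}^2/(S_{l-1})_{jj}^2$.

Suppose block $n$ has rates $\varrho_i\varrho'_j$. Set $(S_{2n})_{ii}^2=\Lambda\varrho_i$ on its output coordinates and $(S_{2n-1})_{jj}^2=(\Lambda\varrho'_j)^{-1}$ on its input coordinates. Set all other diagonal entries to one. After rescaling time by $\Lambda^2$, the entries of each $\Theta_n$ have exactly their prescribed rates. Every other entry has a rate that is a constant times a positive power of $1/\Lambda$.

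The equations are polynomial in $(\hat W,D,1/\Lambda)$, and at $1/\Lambda=0$ they are the block flow. Lemma 4 applies at each $D\in\mathcal K$. By compactness, the limit is uniformly within $\varepsilon$ of $\bar\beta(D)$ whenever $1/\Lambda$, the rescaled step size and the perturbation of $\hat W(0)$ are small enough. Fixing one such finite $\Lambda$ proves the lemma. ∎

### C.2 Proof of Lemma 2

**Construction.** Use a matrix block with rows $w_1,\dots,w_{d+1}\in\mathbb R^d$, followed by a row block $(b_1,\dots,b_{d+1})$. Initialize $b_m=1$ for all $m$, $w_m=e_m/2$ for $m\le d$, and $w_{d+1}=0$. Define

$$\beta_{\rm probe}=\delta\,(V-V(0)),\qquad V=\sum_m b_mw_m ,$$

and give $b_m$ and $w_m$ the rate $3^m/\delta$. The flow is

$$\dot b_m=3^m\langle w_m,g\rangle,\qquad \dot w_m=3^mb_mg,\qquad g=c-A\beta_{\rm probe}.\tag{1}$$

Call a curve in $\mathbb R^d$ *nondegenerate* if no nonzero polynomial of degree at most two vanishes on it. We claim that $V$ is nondegenerate when $\delta=0$ in (1).

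In that case $g\equiv c\ne0$. Put $\hat c=c/\|c\|$, $s=\|c\|t$ and $x_m=\langle w_m(0),\hat c\rangle\in[-\frac12,\frac12]$. Then

$$b_m=\cosh(3^ms)+x_m\sinh(3^ms),\qquad \langle w_m,\hat c\rangle=\sinh(3^ms)+x_m\cosh(3^ms),$$

and the part of $w_m$ orthogonal to $\hat c$ is constant. As $s\to\infty$, both displayed quantities are asymptotic to $\frac12(1+x_m)e^{3^ms}$.

It follows that $\langle\hat c,V\rangle$ has exponential growth rate $2\cdot3^{d+1}$. For nonzero $f\perp\hat c$, the function $\langle f,V\rangle=\frac12\sum_{m\le d}f_mb_m$ has growth rate $3^m$, where $m$ is the last index with $f_m\ne0$.

Choose a basis of $\hat c^\perp$ with distinct last indices, and adjoin $\hat c$. The resulting $d$ coordinates of $V$, together with the constant function, have distinct growth rates. In increasing order, each rate exceeds twice the previous one. Their pairwise products, including squares, therefore have distinct growth rates and are linearly independent. This proves the claim. By analyticity, $V$ is nondegenerate already on $[0,1]$.

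Consider the minimum of $\max_{t\in[0,1]}|Q(V(t))|$ over $D\in\mathcal K$ and polynomials $Q$ of degree at most two with unit coefficient norm. By compactness it is positive at $\delta=0$, and by continuous dependence it stays positive for small $\delta>0$. Also $g\to c$ uniformly as $\delta\to0$, so for small $\delta$,

$$\dot\sigma_D(t)=\int_0^t\langle g(s),g(t)\rangle\,ds>0\qquad(0<t\le1).$$

Fix such a $\delta$. By analyticity, $\beta_{\rm probe}$ is nondegenerate on every subinterval of $[0,1]$.

**Part (A).** Suppose $\zeta_D=\zeta_{D'}$. Then initial arcs of $z_D$ and $z_{D'}$ agree up to an increasing change of time. The first two equations in (1) form a linear system driven by $dz=g\,dt$, so the probe weights agree at corresponding times. The tangents $c-A\beta$ and $c'-A'\beta$ are therefore parallel along a common arc of $\beta_{\rm probe}$.

The coordinates of $(c-A\beta)\wedge(c'-A'\beta)$ have degree at most two in $\beta$. By nondegeneracy, they vanish identically. Substituting $\beta=X^\dagger y-x$ and $n=c'-A'X^\dagger y$, and separating degrees, gives

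$$Ax\wedge n=0,\qquad Ax\wedge A'x=0\qquad\text{for all }x .$$

Since $\operatorname{rank}A\ge2$, the first identity gives $n=0$. Replacing $x$ by $x+x_0$ with $x_0\in\ker A$ in the second gives $Ax\wedge A'x_0=0$ for all $x$, so $A'x_0=0$. On the range of $A$, the vector $A'x$ is a multiple of $Ax$. Every nonzero vector in that range is thus an eigenvector of $A^\dagger A'$, so the multiple is a constant $\lambda$. Hence $A'=\lambda A$ with $\lambda>0$, and $c'=A'X^\dagger y=\lambda c$.

**Part (B).** By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\mathfrak m$ on $\mathcal K$ annihilating all the displayed functions also annihilates $\mathcal V$. Such a measure satisfies $\mathfrak m(\mathcal K)=0$ and $\int\zeta_D(\sigma)\,d\mathfrak m(D)=0$ for $\sigma\in I$.

The solution of (1) is jointly real-analytic in $(D,t)$. Since $\dot\sigma_D>0$, the implicit function theorem makes $\zeta_D(\sigma)$ jointly real-analytic near $\mathcal K\times\{\sigma\}$ for each $\sigma\in(0,\bar\sigma)$. Compactness gives a common radius of convergence and a common bound. Thus $\int\zeta_D(\sigma)\,d\mathfrak m(D)$ is analytic on $(0,\bar\sigma)$ and vanishes there identically. ∎

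### C.3 Proof of Lemma 3

Take the probe of Lemma 2, and choose $t_2\le1$ so that $\|\beta_{\rm probe}\|\le\omega/2$ on $[0,t_2]$ for all $D\in\mathcal K$. In the first two parts, $z$ and $\sigma$ refer to the probe running alone.

**A finite expansion.** The functions $e^\ell$ with $\ell\in\mathcal V$ span a unital algebra. By Lemma 2(A), it separates inequivalent datasets. Apply the Stone–Weierstrass theorem on the quotient of $\mathcal K$ that identifies the points the algebra does not separate. We obtain $\ell_1,\dots,\ell_J\in\mathcal V$ and $f_1,\dots,f_J\in\mathbb R^d$ with

$$\sup_{\mathcal K}\Big\|\varphi-\sum_{j=1}^Jf_je^{\ell_j}\Big\|\le\omega/4 .$$

Put

$$\bar\ell=1+\max_j\|\ell_j\|_\infty,\qquad C_*=e^{\bar\ell}\max_j\|f_j\|,\qquad \Gamma_0=5(J+1)C_*+1 .$$

None of these depends on $t_1$.

**Evaluating the terms in sequence.** For continuous functions $P,\Phi:\mathbb R\to\mathbb R^d$ and $P_0:\mathbb R\to\mathbb R$, and for $\kappa>0$, define

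$$\rho=\int_0^t\big(\langle P(\sigma),z\rangle+P_0(\sigma)\big)\dot\sigma\,ds,\qquad Y=\int_0^t\Phi(\rho)\,\dot\sigma\,ds,\qquad R=Y+\langle z+\kappa Y,\Phi(\rho)\rangle z.\tag{2}$$

Let $\sigma_1=\min_{\mathcal K}\sigma_D(t_1)\in(0,\bar\sigma)$. Divide $[0,\sigma_1]$ into $J+1$ slots of length $\Delta=\sigma_1/(J+1)$. Call the first fraction $\chi\in(0,1)$ of each slot its *transition*, and set $\ell_0=\ell_{J+1}=0$.

By Lemma 2(B), choose $P$ and $P_0$ supported in the transitions so that transition $j$ changes $\rho$ by $3\bar\ell+\ell_j-\ell_{j-1}$, up to a uniform error $\chi/(J+1)$. Then

$$|\rho-3\bar\ell j-\ell_j|\le\chi$$

on the rest of slot $j$. For $j=J+1$, this persists after the slot ends.

Choose a continuous $\Phi$ with $\|\Phi\|\le C_*/\Delta$ everywhere such that, for $|x|\le\bar\ell$,

$$\Phi(3\bar\ell j+x)=f_je^x/\Delta\quad(1\le j\le J),\qquad \Phi\big(3\bar\ell(J+1)+x\big)=0 .$$

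Then $\|Y\|\le(J+1)C_*$ throughout. Once $\sigma\ge\sigma_1$, and in particular on $[t_1,t_2]$, we have $\Phi(\rho)=0$ and $R=Y$, with

$$\Big\|Y-\sum_jf_je^{\ell_j}\Big\|\le3(J+1)C_*\chi .$$

For small $\chi$, this gives $\|R-\varphi\|\le\omega/2$ on $[t_1,t_2]$.

While $\sigma\le\sigma_1$, we have $\|z\|\le\sqrt{2\sigma_1}$. Choose $\kappa$ with $\kappa(J+1)C_*\le\sqrt{2\sigma_1}$. Then, on all of $[0,t_2]$,

$$\|R\|\le(J+1)C_*+4\sigma_1C_*/\Delta=\Gamma_0-1 .$$

**Realization by eight blocks.** Let $C,\tilde C\in\mathbb R^{d\times n}$ and $C_0\in\mathbb R^{1\times n}$ be fixed matrices, and let $\xi>0$. Append the blocks below to the probe, in the order listed. Here $z$ is now a trainable row, $m$ indexes the entries of a block, and

$$F=\mu+\langle\mu,Cp\rangle z,\qquad E=\nu+\kappa\langle\nu,\tilde C\tilde p\rangle z,$$

so that blocks $\mu$ and $\nu$ output $\langle F,x\rangle$ and $\langle E,x\rangle$.

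| Block | Input | Rate | Initial value |
|---|---|---|---|
| row $z\in\mathbb R^d$ | $x$ | $\xi^{-1}$ | $0$ |
| column $p\in\mathbb R^n$ | $\langle z,x\rangle$ | $m\xi^{-2}$ | all ones |
| row $q\in\mathbb R^n$ | $p\langle z,x\rangle$ | $m\xi^{-2}$ | all ones |
| row $\mu\in\mathbb R^d$ | $x+Cp\langle z,x\rangle$ | $\xi^{-3}$ | $\mu_0$ |
| column $\tilde p\in\mathbb R^n$ | $\langle z,x\rangle$ | $m\xi^{-5}$ | all ones |
| row $\tilde q\in\mathbb R^n$ | $\tilde p\langle z,x\rangle$ | $m\xi^{-5}$ | all ones |
| scalar $h$ | $\langle F,x\rangle+(C_0p+\xi\langle\tilde q,\tilde p\rangle)\langle z,x\rangle$ | $\xi^{-4}$ | $h_0$ |
| row $\nu\in\mathbb R^d$ | $x+\kappa\tilde C\tilde p\langle z,x\rangle$ | $\xi^{-6}$ | $0$ |

Each input is a fixed linear function of $x$ and earlier outputs. Define $R=(E-z)/\kappa$ and

$$\beta=\beta_{\rm probe}+\xi z+\xi^2\langle q,p\rangle z+\xi^3F+\xi^4h\big(F+(C_0p+\xi\langle\tilde q,\tilde p\rangle)z\big)+\xi^6E .$$

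A variable with rate of order $\xi^{-i}$ occurs only in terms divisible by $\xi^i$. The flow equations are therefore polynomial in $\xi$. At $\xi=0$, the probe runs alone, $\dot z=g$ and $\dot\sigma=\langle z,g\rangle$, while

$$\begin{aligned}
\dot p_m&=mq_m\dot\sigma,&\quad \dot q_m&=mp_m\dot\sigma,&\quad \dot\mu&=g+Cp\,\dot\sigma,\\
\dot{\tilde p}_m&=mh\tilde q_m\dot\sigma,& \dot{\tilde q}_m&=mh\tilde p_m\dot\sigma,& \dot\nu&=g+\kappa\tilde C\tilde p\,\dot\sigma,
\end{aligned}$$

and $\dot h=\langle\mu,\dot\mu\rangle+C_0p\,\dot\sigma$.

We solve these equations in order. First, $p_m=q_m=e^{m\sigma}$. Write $p(s)=(e^{ms})_{m\le n}$. Then $\mu=z+P(\sigma)$ and $h=\langle P(\sigma),z\rangle+P_0(\sigma)$, where

$$P(\sigma)=\mu_0+\int_0^\sigma Cp(s)\,ds,\qquad P_0(\sigma)=h_0+\sigma+\tfrac12\|P(\sigma)\|^2-\tfrac12\|\mu_0\|^2+\int_0^\sigma C_0p(s)\,ds .$$

Next, $\tilde p_m=\tilde q_m=e^{m\rho}$ with $\rho=\int h\dot\sigma\,ds$. Setting $\Phi(\rho)=\tilde Cp(\rho)$ gives $\nu=z+\kappa Y$. Hence $R$ is exactly (2) for these three functions.

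On a compact interval, polynomials in $e^s$ are dense in the continuous functions, and so are their multiples by $e^s$. We can therefore choose $(\mu_0,C)$, then $(h_0,C_0)$, and then $\tilde C$ so that these functions approximate the earlier $P$, $P_0$ and $\Phi$ arbitrarily well on the compact ranges needed. Padding with zeros gives a common $n$.

The resulting $R$ in (2) converges uniformly on $\mathcal K\times[0,t_2]$ as the approximations improve. Fix approximations for which all bounds of the lemma hold strictly. Continuous dependence on $\xi$ over this compact set preserves them for small $\xi>0$. ∎

### C.4 Proof of Theorem 1

By Lemma 1, and since $\varepsilon$ is arbitrary, it suffices to build a twelve-block network that settles within $\varepsilon$ of $\psi$ on $\mathcal K$. A block network may include the fixed term $\langle\beta_0,x\rangle$. Replacing $y$ by $y-X\beta_0$ and $\psi$ by $\psi-\beta_0$, we may assume $\beta_0=0$.

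**Choice of constants.** For $R,b\in\mathbb R^d$, let $G_R=(I_d\ \ R)\in\mathbb R^{d\times(d+1)}$ and define the continuous map

$$\Psi_D(b,R)=b+G_R(XG_R)^\dagger(y-Xb).$$

Since $X\psi=y$, the Sherman–Morrison formula gives

$$\Psi_D(0,B\psi)=\frac{X^\dagger y+B^2\|X^\dagger y\|^2\,\psi}{1+B^2\|X^\dagger y\|^2}.$$

Fix $B$ so large that this is within $\varepsilon/4$ of $\psi$ on $\mathcal K$. Put $\gamma_0=\frac12\min_{\mathcal K}\|c\|>0$. By compactness, choose $\omega>0$ such that the following hold for every $D\in\mathcal K$.

1. If $\|b\|\le\omega$ and $\|R-B\psi\|\le\omega$, then $Xb\ne y$ and $\|\Psi_D(b,R)-\psi\|\le\varepsilon/2$.
2. Any two vectors of the form $G_R^\top(c-A\beta)$, with $\|\beta\|\le2\omega$ and $\|R-B\psi\|\le\omega$, have inner product at least $\gamma_0^2$.

Apply Lemma 3 to $\varphi=B\psi$ with tolerance $\omega/2$, obtaining $t_2$ and $\Gamma_0$. Let $\Gamma>0$ bound $\|G_R^\top(c-A\beta)\|$ over $D\in\mathcal K$, $\|\beta\|\le2\omega$ and $\|R\|\le\Gamma_0+1$. Since $\Gamma$ does not depend on $t_1$, we can choose $t_1\in(0,t_2)$ with

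$$2\Gamma t_1<\gamma_0(t_2-t_1).\tag{3}$$

Fix the corresponding pilot network. Denote its weights by $\vartheta$ and its predictor by $b(\vartheta)$.

**The last two blocks.** Append a row $u\in\mathbb R^{d+1}$ with input $(x,\langle R,x\rangle)$, followed by a scalar $a$. Give both the rate $\lambda$, and let

$$\beta=b(\vartheta)+aG_{R(\vartheta)}u,\qquad u(0)=0,\qquad a(0)=\alpha e^{-\lambda\Gamma t_1}.$$

The pair $(a,u)$ obeys the system of Lemma 5(A) with $\gamma=G_R^\top g$. In particular, $a^2-\|u\|^2=a(0)^2$, so $a\ge a(0)$ and $a>\|u\|$ at all times.

Let $t_*$ be the first time at which $a=\alpha$. Before $t_*$, the new blocks perturb the predictor and the equations for $\vartheta$ by $O(\alpha^2)$ on bounded sets, with constants independent of $\lambda$. By Grönwall's inequality, for small $\alpha\in(0,1]$ the weights $\vartheta$ stay in a fixed bounded set until time $\min(t_*,t_2)$. Until that time, we also have

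$$\|b\|\le\omega,\qquad\|\beta\|\le2\omega,\qquad\|R\|\le\Gamma_0+1,\qquad \|R-B\psi\|\le\omega\ \text{ for }t\ge t_1.\tag{4}$$

Fix $\alpha$ small enough that, in addition, all $D,b,R$ as in condition 1 satisfy

$$\alpha\|G_R\|\big(1+\|(XG_R)^\dagger(y-Xb)\|^{1/2}\big)\le\varepsilon/4.\tag{5}$$

**The escape time.** Until $\min(t_*,t_2)$, we have $\dot a\le\lambda\Gamma a$. Hence $t_*\ge t_1$. Suppose $t_*>t_2$. Then

$$a(t_1)-\|u(t_1)\|=\frac{a(0)^2}{a(t_1)+\|u(t_1)\|}\ge\frac\alpha2e^{-2\lambda\Gamma t_1}.$$

Condition 2, (4) and Lemma 5(A) give

$$a(t_2)\ge\frac\alpha2e^{-2\lambda\Gamma t_1}\cosh\big(\lambda\gamma_0(t_2-t_1)\big).$$

By (3), this exceeds $\alpha$ for large $\lambda$, a contradiction. Thus $t_*\in[t_1,t_2]$ for all large $\lambda$, uniformly in $D$. Since $t_*$ is a first hitting time, $\dot a(t_*)\ge0$. At time $t_*$ we therefore have (4) and

$$a=\alpha,\qquad\|u\|^2=\alpha^2-a(0)^2,\qquad\langle r,XG_Ru\rangle\ge0.\tag{6}$$

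**Convergence.** Restart at $t_*$ and use the time variable $\lambda(t-t_*)$. The equations are now polynomial in the weights, $D$ and $1/\lambda$. At $1/\lambda=0$, the pilot is frozen, and $(a,u)$ follows the flow of Lemma 5(B) with $Z=XG_R$ and $\bar r=y-Xb$.

We claim that for all large $\lambda$ and all $D\in\mathcal K$, the flow converges to an interpolator within $\varepsilon$ of $\psi(D)$. Otherwise, there are failing pairs $(\lambda_n,D_n)$ with $\lambda_n\to\infty$. Pass to a subsequence along which $D_n\to D$ and the states at time $t_*$ converge.

By (4), (6) and condition 1, the limiting state satisfies the hypotheses of Lemma 5(B). The frozen flow from that state therefore settles. By (5), its final predictor is within $\varepsilon/4$ of $\Psi_D(b,R)$, and hence within $3\varepsilon/4$ of $\psi(D)$. Lemma 4 and the continuity of $\psi$ show that $(\lambda_n,D_n)$ does not fail for large $n$. This contradiction proves the claim.

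Fix such a $\lambda$. At the limit, $K\succeq\lambda a^2XX^\top\succ0$ because $a\ge a(0)>0$. The twelve-block network thus settles on $\mathcal K$, and Lemma 1 completes the proof. ∎

### C.5 Proof of Corollary 1

Let $D$ consist of the examples $(e_1,1)$ and $(e_2,1)$. Let $D_s$ add the example $(e_3,s)$, and take $\mathcal K=\{D\}\cup\{D_s:|s|\le1\}$. Define

$$\psi(D)=e_1+e_2,\qquad\psi(D_s)=e_1+e_2+se_3+(M+2)e_4 .$$

Apply Theorem 1 with $\varepsilon=1$, and let $\hat\beta$ be the limit on $D$. Then $|\hat\beta_3|\le1$ and $|\hat\beta_4|\le1$. For $s=\hat\beta_3$, the vector $\hat\beta$ interpolates $D_s$. The limit on $D_s$ has fourth coordinate at least $M+1$, so it differs from $\hat\beta$ by at least $M$.

If $\hat\beta$ uniquely minimized $Q$ among the interpolators of $D$, it would also do so among the smaller set of interpolators of $D_s$. The two limits would then coincide, which they do not. ∎

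### C.6 Proof of Theorem 2

**(A) implies (C).** We may take $\psi$ to be a Borel interpolation rule. For each dataset, the interpolators form a Lebesgue-null set. By Fubini's theorem, some $\beta_0$ satisfies $X\beta_0\ne y$ almost surely. Lusin's theorem gives a compact set $\mathcal K\subset\{X\beta_0\ne y\}$ of probability at least $1-\varepsilon$ on which $\psi$ is continuous. Now apply Theorem 1.

**(C) implies (B).** This is immediate.

**(B) implies (A).** Take a network for each $\varepsilon=2^{-n}$. Let $\psi_n(D)$ be its limiting predictor when the flow converges to an interpolator, and $X^\dagger y$ otherwise. Each $\psi_n$ is a Borel interpolation rule, since equivalent datasets give the same flow up to a rescaling of time. By the Borel–Cantelli lemma, $\psi_n\to\psi$ almost surely. The map equal to $\lim_n\psi_n$ where this limit exists, and to $X^\dagger y$ elsewhere, is the required rule. ∎

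### C.7 Proof of Corollary 2

We have $X^\dagger y=H\beta^\star$. Since $X$ is independent of $\beta^\star$,

$$\mathbb E[\beta^\star\mid X,y]=\mathbb E[\beta^\star\mid H,H\beta^\star]=f(H,X^\dagger y)$$

almost surely, for some Borel function $f$. Also $Hf(H,X^\dagger y)=X^\dagger y$ almost surely. The posterior mean therefore agrees almost surely with

$$X^\dagger y+(I-H)f(H,X^\dagger y).$$

This is an interpolation rule, because $H$ and $X^\dagger y$ are determined by the set of interpolators. Theorem 2 gives the first claim.

For the second, condition on $\beta^\star$ and fix a set $S$ of $s$ coordinates that does not contain its support. Given the columns of $X$ in $S$, the vector $y$ has a nondegenerate Gaussian law in $\mathbb R^{s+1}$. It therefore almost surely lies outside their span. There are finitely many such sets, so $\beta^\star$ is almost surely the only $s$-sparse interpolator. Hence $\mathbb E[\beta^\star\mid X,y]=\beta^\star$ almost surely. ∎
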